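# Stochastic Past Extragradient Without Continuity, and the Price of the Second Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for stochastic extragradient methods usually tie the extrapolation stepsize to a Lipschitz-type constant. Oikonomidis, Quan, Schuurmans and Patrinos recently analyzed SPEPG, a normalized past extragradient method with momentum, under a weak condition of this kind. We ask whether the method needs any such condition, and show that the feasible set decides the answer. On an affine set it needs none. Under the Minty condition and bounded variance, it converges almost surely for every constant extrapolation stepsize, even if the operator is discontinuous and grows arbitrarily fast. On every other closed convex set of dimension at least two, it fails for some Lipschitz Minty operator, whatever its constant parameters. It can even fail to minimize a smooth strongly convex function over a polytope with exact gradients. The cause is its second projection. Replacing that projection by a normal vector obtained from the first one gives convergence on every closed convex set without regularity, together with an $O(K^{-1/2})$ bound on a squared averaged residual.

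## 1 Introduction

Variational inequalities (VIs) describe optimality in constrained minimization and equilibrium in games. The extragradient and past extragradient methods (Korpelevich, 1976; Popov, 1980) solve them by evaluating the operator $F$ at an extrapolated point. Their analysis compares values of $F$ at different points, and this is where Lipschitz continuity and stepsize restrictions enter.

Recent work has weakened the regularity needed for this comparison. Oikonomidis et al. (2026) assume only that

$$T=\frac{F}{L_0+L_1\|F\|}\quad\text{is 1-Lipschitz.}\tag{1}$$

Their method, SPEPG, normalizes each sample by an independent one and extrapolates along a momentum average. They prove almost sure convergence and an $O(K^{-1/2})$ rate under (1), the Minty condition and bounded variance, with stepsizes restricted in terms of the noise level.

In that analysis, momentum serves to reduce variance. It also makes consecutive query points close to each other, however large the extrapolation stepsize is. This suggests a question: *does SPEPG need any regularity of the operator at all?* Our answer has three parts.

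- **On affine sets it does not.** Condition (1), continuity, and the upper bounds on the constant stepsize parameters can all be dropped (Theorem 4.6 and Remark 3.3).
- **On other sets it does.** For every non-affine closed convex set of dimension at least two, SPEPG fails on some Lipschitz operator satisfying a strict Minty inequality (Theorem 5.1). Failure also occurs in smooth strongly convex minimization over a polytope in $\mathbb R^5$ (Theorem 5.3).
- **Changing one line removes the obstruction.** The modified method uses one projection per iteration and converges without regularity on every closed convex set. The rate in probability of Oikonomidis et al. extends to all locally Lipschitz operators (Theorem 4.4 and Corollary 4.5).

### 1.1 Notation

Norms and inner products are Euclidean. For a nonempty closed convex set $C\subseteq\mathbb R^n$, we write $P_C$ for the projection and $N_C$ for the normal cone. The dimension of $C$ is that of its affine hull.

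The numbers $L_0,L_1>0$ are parameters of the algorithm and carry no information about $F$. Set $\mathcal K(y)=y/(L_0+L_1\|y\|)$ and $T=\mathcal K\circ F$. The map $\mathcal K$ is a Lipschitz bijection onto the open ball of radius $1/L_1$. Its inverse $t\mapsto L_0t/(1-L_1\|t\|)$ is Lipschitz on every smaller ball.

## 2 Related work

**Stochastic methods under regularity.** Extragradient methods with two stepsizes, and their extensions to weak Minty problems, are analyzed under Lipschitz conditions by Hsieh et al. (2020), Pethick et al. (2023) and Alacaoglu and Kim (2026). For $(L_0,L_1)$-Lipschitz operators, Vankov et al. (2025) treat stochastic quasi-sharp problems using independent normalization, and Greenberg and Loizou (2026) treat deterministic monotone VIs. We take the algorithm, the estimator and its mean identity from Oikonomidis et al. (2026).

**Methods without Lipschitz continuity.** With exact evaluations, line searches handle continuous operators (Solodov and Svaiter, 1999); see Sun et al. (2026) for recent work without local Lipschitz continuity. With noise, Iusem et al. (2019) use Hölder continuity and growing batches, while Mertikopoulos and Zhou (2019) use a strict Minty inequality. Our residual adapts the mean-square relaxation of Goldstein stationarity of Zhang and Cutkosky (2024).

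**Higher-order dynamics and passivity.** Adding a stable filter to gradient dynamics is a known way to damp rotation (Shamma and Arslan, 2005; Yamashita et al., 2020). The closest precedent for our positive result is Gao and Pavel (2021). They prove convergence of second-order mirror descent, including a noisy discretization, in concave games with continuous gradients and an interior Minty point. Our Lyapunov function is a storage function in this tradition. Our theorem covers discontinuous operators of arbitrary growth and solutions on the boundary, and it comes with a rate.

Our modified corrector resembles that of Tseng (2000), and also the back-calculation remedy for integrator windup (Åström and Rundqwist, 1989). We know of no earlier counterpart to the results of Section 5.

## 3 Problem statement and algorithm

### 3.1 Problem statement

We seek a point of $S=\{x\in C: 0\in F(x)+N_C(x)\}$. Here $F(x)=\mathbb E[G(x,\xi)]$ for a jointly measurable oracle $G$. Since $F$ may be discontinuous, we use the usual convexified notion of solution.

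**Definition 3.1.** For $z\in C$, let $\overline T(z)$ be the convex hull of all limits of $T(z_j)$ with $C\ni z_j\to z$. The *generalized solutions* and the *Minty points* are

$$\overline S=\{z\in C:0\in\overline T(z)+N_C(z)\},\qquad S_{\rm M}=\{u\in C:\langle F(x),x-u\rangle\ge0\ \ \forall x\in C\}.$$

If $F$ is continuous, then $\overline S=S$.

**Definition 3.2.** The *averaged residual* at $z\in C$ is given by

$$\mathcal R(z)^2=\inf\Big\{\Big\|\sum_ip_iT(v_i)+n\Big\|^2+\sum_ip_i\|v_i-z\|^2\Big\},$$

where the infimum runs over $n\in N_C(z)$, finitely many $v_i\in C$, and probability weights $p_i$.

Under (1), Cauchy–Schwarz gives $\mathcal R(z)\le\operatorname{dist}(0,(T+N_C)(z))\le\sqrt2\,\mathcal R(z)$. On that class, $\mathcal R$ is therefore equivalent to the residual of Oikonomidis et al.

### 3.2 Algorithm

Each estimate uses two fresh independent samples:

$$g^k=\frac{G(z^k,\xi^k)}{L_0+L_1\|G(z^k,\zeta^k)\|}.$$

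**Algorithm 1.** Choose $x^0\in C$, constants $\gamma,\theta>0$, and deterministic $\alpha_k\in(0,1]$ for $k\ge1$. Put $\lambda=\gamma+\theta$, $z^0=x^0$ and $m^0=g^0$. For $k=0,1,\dots$, compute

$$z^{k+1}=P_C(x^k-\gamma m^k),\qquad m^{k+1}=(1-\alpha_{k+1})m^k+\alpha_{k+1}g^{k+1},$$

and apply one of the following correctors throughout:

$$x^{k+1}=P_C\big(x^k-\theta\alpha_{k+1}g^{k+1}\big),\tag{P}$$

$$x^{k+1}=x^k-\theta\alpha_{k+1}(g^{k+1}+n^k),\qquad n^k=\frac{x^k-\gamma m^k-z^{k+1}}{\lambda}\in N_C(z^{k+1}).\tag{N}$$

Version (P) is SPEPG, with the coupling between stepsize and momentum used in its original analysis. Version (N) is our modification. Both query the oracle only in $C$.

**Remark 3.3.** Suppose $C$ is affine, and let $\Pi$ be the projector onto its direction space. Then $\Pi n^k=0$. By induction, both versions generate the same $z^k$ and $m^k$, and the iterate $x^k$ of (P) is the projection onto $C$ of the iterate of (N). For $C=\mathbb R^n$ the two versions coincide.

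**Remark 3.4.** In the variable $y^k=x^k+\theta m^k$, version (N) reads

$$z^{k+1}=P_C(y^k-\lambda m^k),\qquad y^{k+1}=y^k+\frac{\theta\alpha_{k+1}}{\lambda}(z^{k+1}-y^k).\tag{2}$$

This is the averaging scheme of Ruszczyński (1987) and Ghadimi et al. (2020), except that the oracle is called at $z$ instead of $y$.

## 4 Convergence analysis

This section concerns version (N), and hence also SPEPG on affine sets. The constants $\gamma,\theta,L_0,L_1>0$ are arbitrary. Proofs are in Appendix A.

**Assumption 4.1.** For all $x\in C$, $\mathbb E\|G(x,\xi)-F(x)\|^2\le\sigma^2$.

**Assumption 4.2.** The set $S_{\rm M}$ is nonempty.

Put $\delta=L_1\sigma/L_0$ and $M=(1+\sqrt2\,\delta)/L_1$. The first two assertions below are from Oikonomidis et al. (2026, Lemma 4.3).

**Lemma 4.3.** *Under Assumption 4.1, an estimate $g$ computed at a fixed $z\in C$ satisfies*

$$\mathbb E g=c(z)T(z),\qquad (1+\delta)^{-1}\le c(z)\le1+\delta,\qquad \mathbb E\|g\|^2\le M^2.$$

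**Theorem 4.4.** *Let Assumptions 4.1 and 4.2 hold, and let $u\in S_{\rm M}$. Write $S_K=\sum_{k=1}^K\alpha_k$ and $Q_K=\sum_{k=1}^K\alpha_k^2$. Then version (N) satisfies*

$$\frac1{S_K}\sum_{k=0}^{K-1}\alpha_{k+1}\mathbb E\,\mathcal R(z^{k+1})^2\le\frac{(1+\delta)^2(1+\lambda^2)}{S_K}\left(\frac{7\|x^0-u\|^2}{\gamma\theta}+11M^2+\frac{65\lambda}{\gamma}M^2Q_K\right).$$

**Corollary 4.5.** *In addition, take $\alpha_k=K^{-1/2}$, and let $J$ be uniform on $\{1,\dots,K\}$ and independent of the run. Then $\mathbb E\,\mathcal R(z^J)^2=O(K^{-1/2})$, and the following hold.*

1. *If $T$ is Lipschitz on $C$, with any constant, then $\mathbb E\operatorname{dist}^2(0,(T+N_C)(z^J))=O(K^{-1/2})$.*
2. *If $F$ is locally Hölder on $C$ with exponent $\nu\in(0,1]$, then for each $\eta\in(0,1)$ there is $C_\eta$, independent of $K$, such that*
$$\mathbb P\big\{\operatorname{dist}^2(0,(F+N_C)(z^J))>C_\eta K^{-\nu/2}\big\}\le\eta.$$

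**Theorem 4.6.** *Let Assumptions 4.1 and 4.2 hold, and suppose that*

$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty.\tag{3}$$

*Almost surely, the sequence $(z^k)$ of version (N) is bounded, $\mathcal R(z^k)\to0$, and every cluster point belongs to $\overline S$. If $\overline S\subseteq S_{\rm M}$, then $(z^k)$ converges almost surely to a point of $\overline S$.*

*If $C$ is affine, the same holds for SPEPG, whose iterates also satisfy $x^k-z^{k+1}\to0$ almost surely.*

**Remark 4.7.** For continuous $F$, the inclusion $\overline S\subseteq S_{\rm M}$ is the Minty assumption of Oikonomidis et al.

It also holds when $F$ is a measurable selection of a maximal monotone operator $\mathcal A$ with $C\subseteq\operatorname{int}\operatorname{dom}\mathcal A$. Such an operator is locally bounded on $C$ and has a closed graph and convex values. Each element of $\overline T(z)$ is therefore a positive multiple of an element of $\mathcal A(z)$. Hence $\overline S\subseteq(\mathcal A+N_C)^{-1}(0)\subseteq S_{\rm M}$. In particular, Theorem 4.6 gives last-iterate convergence for nonsmooth convex-concave problems that have a saddle point.

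**Remark 4.8.** The parameters need no knowledge of $\sigma$. For fixed $\gamma,\theta$, the coefficient of $\|x^0-u\|^2$ in Theorem 4.4 has order $(1+\delta)^2$. The stepsize restrictions of Oikonomidis et al. make the corresponding coefficient of order at least $(1+\delta)^6$. Their bound has a different advantage: its $Q_K$ term vanishes with the noise, and it covers $L_1=0$.

## 5 Failure of the projected corrector

We now consider SPEPG with the exact oracle $G=F$. We say that it *misses* $u$ from $x^0$ if there are $\bar\alpha,c>0$ such that every schedule with $\sup_{k\ge1}\alpha_k\le\bar\alpha$ gives

$$\|x^k-u\|\ge c\quad\text{and}\quad\|z^k-u\|\ge c\qquad\text{for all }k.$$

Proofs are in Appendix B.

**Theorem 5.1.** *Let $C$ be closed, convex, not affine, and of dimension at least two. For any $\gamma,\theta,L_0,L_1>0$, there are a bounded Lipschitz operator $F$ and points $u,x^0\in C$ such that*

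$$F(u)=0,\qquad\langle F(x),x-u\rangle>0\quad\text{for all }x\in C\setminus\{u\},$$

*and SPEPG misses $u$ from $x^0$.*

The displayed conditions make $u$ the unique solution and a Minty point. Together with Theorem 4.6, this gives the following characterization.

**Corollary 5.2.** *Fix $\gamma,\theta,L_0,L_1>0$ and a closed convex set $C$ of dimension at least two. The following are equivalent.*

1. *SPEPG converges almost surely to a solution for every continuous $F$ with $\emptyset\ne S\subseteq S_{\rm M}$, every oracle of bounded variance, every $x^0\in C$, and every schedule satisfying (3).*
2. *The set $C$ is affine.*

Strengthening the Minty condition, even to strong convexity, does not restore convergence in general.

**Theorem 5.3.** *For any $\gamma,\theta,L_0,L_1>0$, there are a polytope $C\subset\mathbb R^5$, a point $x^0\in C$, and a strongly convex $f:\mathbb R^5\to\mathbb R$ with Lipschitz gradient such that SPEPG applied to $F=\nabla f$ misses $\operatorname{argmin}_Cf$ from $x^0$.*

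**Remark 5.4.** Both constructions use windup. The momentum stores outward forces that the corrector's projection discards. These stored forces hold $z^k$ on a face of $C$, while $x^k$ is driven away from that face.

For $\gamma\le1/4$ and $\theta\le\gamma/3$, the examples satisfy all hypotheses of Oikonomidis et al. except (1). They are thus consistent with that paper, and show that its regularity assumption cannot simply be deleted. Version (N) solves both examples under (3), with the same parameters.

## 6 Conclusion

Among closed convex sets of dimension at least two, SPEPG converges without a regularity assumption exactly on the affine ones. Replacing its second projection by a normal vector gives convergence on every closed convex set.

We have not treated the projected version on intervals. It also remains open which sets admit a counterexample with a monotone operator. Boxes and simplices are natural cases to examine.

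## Appendix A: Analysis of the normal-vector corrector

The main estimate holds for an arbitrary sequence of vectors $g^k$. It never compares two values of the operator.

### A.1 Setup

Let $\mathcal F_k$ be generated by the samples with indices at most $k$. Define

$$w^k=x^k-\gamma m^k,\qquad y^k=x^k+\theta m^k,\qquad d^k=m^k+n^k=\frac{y^k-z^{k+1}}{\lambda}.$$

These vectors and $z^{k+1}$ are $\mathcal F_k$-measurable.

Unrolling the momentum gives $m^k=\sum_{i=0}^k\pi_{k,i}g^i$ with deterministic probability weights. They satisfy $\pi_{k+1,i}=(1-\alpha_{k+1})\pi_{k,i}$ for $i\le k$, and $\pi_{k+1,k+1}=\alpha_{k+1}$. Put

$$\bar\varepsilon^k=\sum_{i=0}^k\pi_{k,i}\big(g^i-c(z^i)T(z^i)\big),\qquad H_k=\sum_{i=0}^k\pi_{k,i}\|z^i-y^k\|^2.$$

The function $\mathcal R$ is Borel. Indeed, after minimizing over $n$, its objective is lower semicontinuous in $z$ and continuous in the triple $\sum_ip_i(T(v_i),v_i,\|v_i\|^2)$. A countable dense set of attainable triples therefore suffices in the infimum.

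### A.2 Useful results

We use the theorem of Robbins and Siegmund (1971) in the following form. Let $Y_k,Z_k,W_k$ be nonnegative and adapted, with $\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k-Z_k+W_k$ and $\sum W_k<\infty$ almost surely. Then, almost surely, $Y_k$ has a finite limit and $\sum Z_k<\infty$.

We also need a standard fact about sequences.

**Lemma A.1.** *Let $a_k\ge0$ and $b>0$. If $\sum\alpha_{k+1}=\infty$, $\sum\alpha_{k+1}a_k<\infty$ and $|a_{k+1}-a_k|\le b\alpha_{k+1}$, then $a_k\to0$.*

*Proof.* For $a_k>0$, take the first $l>k$ with $\sum_{j=k}^{l-1}\alpha_{j+1}\ge a_k/(2b)$. Then $a_j\ge a_k/2$ for $k\le j<l$. Thus $a_k^2\le4b\sum_{j\ge k}\alpha_{j+1}a_j\to0$. ∎

### A.3 Proof of Lemma 4.3

Independence gives the mean identity with

$$c(z)=\mathbb E\,\frac{L_0+L_1\|F(z)\|}{L_0+L_1\|G(z,\zeta)\|}.$$

The ratio and its reciprocal are both at most $1+L_1\|G(z,\zeta)-F(z)\|/L_0$. Taking expectations gives the upper bound on $c(z)$, and Jensen's inequality gives the lower bound. Finally,

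$$\|g\|\le\frac1{L_1}+\frac{\|G(z,\xi)-G(z,\zeta)\|}{L_0},$$

and the right side has $L^2$ norm at most $M$. ∎

### A.4 Lyapunov recursion

For $u\in C$, define

$$\Psi_u(w)=\tfrac12\|w-u\|^2-\tfrac12\operatorname{dist}^2(w,C),\qquad V_k(u)=\frac1\lambda\Big(\Psi_u(w^k)+\frac{\gamma}{2\theta}\|y^k-u\|^2\Big).$$

The gradient $\nabla\Psi_u(w)=P_Cw-u$ is 1-Lipschitz. Moreover,

$$\Psi_u(w^k)=\tfrac12\|z^{k+1}-u\|^2+\lambda\langle n^k,z^{k+1}-u\rangle\ge\tfrac12\|z^{k+1}-u\|^2.\tag{4}$$

**Proposition A.2.** *Let $E_k=\frac\theta2\|g^{k+1}+n^k\|^2+\frac\gamma2\|g^{k+1}-m^k\|^2$. For every $u\in C$,*

$$V_{k+1}(u)\le V_k(u)-\alpha_{k+1}\langle g^{k+1}+n^k,z^{k+1}-u\rangle-\gamma\alpha_{k+1}\|d^k\|^2+\alpha_{k+1}^2E_k.$$

*Proof.* Write $\alpha=\alpha_{k+1}$, $a=g^{k+1}+n^k$ and $b=g^{k+1}-m^k$, so that $a-b=d^k$. The updates give

$$w^{k+1}-w^k=-\alpha(\theta a+\gamma b)=-\alpha(\lambda a-\gamma d^k),\qquad y^{k+1}-y^k=-\alpha\theta d^k.$$

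By the descent lemma for $\Psi_u$,

$$\begin{aligned}\lambda(V_{k+1}-V_k)\le{}&-\alpha\lambda\langle a,z^{k+1}-u\rangle-\alpha\gamma\langle d^k,y^k-z^{k+1}\rangle\\&+\tfrac{\alpha^2}2\big(\|\theta a+\gamma b\|^2+\gamma\theta\|a-b\|^2\big).\end{aligned}$$

Here $y^k-z^{k+1}=\lambda d^k$, and the last parenthesis equals $\lambda(\theta\|a\|^2+\gamma\|b\|^2)$. ∎

We next bound $E_k$. Both $g^k$ and $m^k$ have $L^2$ norm at most $M$. By (2) and convexity, $\operatorname{dist}(y^k,C)\le\operatorname{dist}(y^0,C)\le\theta\|m^0\|$. Consequently,

$$\lambda\|n^k\|=\operatorname{dist}(w^k,C)\le\theta\|m^0\|+\lambda\|m^k\|.$$

Thus $n^k$ has $L^2$ norm at most $2M$, all iterates are square integrable, and $\mathbb EE_k\le\frac92\lambda M^2$.

For $u\in S_{\rm M}$, Lemma 4.3 and $n^k\in N_C(z^{k+1})$ now give

$$\mathbb E[V_{k+1}(u)\mid\mathcal F_k]\le V_k(u)-\gamma\alpha_{k+1}\|d^k\|^2+\alpha_{k+1}^2\mathbb E[E_k\mid\mathcal F_k].\tag{5}$$

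Dropping the distance term in $\Psi_u$ shows that $V_0(u)\le\|x^0-u\|^2/(2\theta)+\gamma\|m^0\|^2/2$. Write $\Sigma_K=\sum_{k<K}\alpha_{k+1}\mathbb E\|d^k\|^2$. Summing (5) yields

$$\mathbb EV_K(u)+\gamma\Sigma_K\le\frac{\|x^0-u\|^2}{2\theta}+\frac{\gamma M^2}2+\frac92\lambda M^2Q_K.\tag{6}$$

**Proposition A.3.** *For every $k\ge0$,*

$$\mathbb E[\|\bar\varepsilon^{k+1}\|^2\mid\mathcal F_k]\le(1-\alpha_{k+1})\|\bar\varepsilon^k\|^2+\alpha_{k+1}^2M^2,\tag{7}$$

$$H_{k+1}\le(1-\alpha_{k+1}/2)H_k+3\lambda^2\alpha_{k+1}\|d^k\|^2,\tag{8}$$

$$\mathcal R(z^{k+1})^2\le2(1+\delta)^2\big((1+\lambda^2)\|d^k\|^2+\|\bar\varepsilon^k\|^2+H_k\big).\tag{9}$$

*Proof.* The newest noise term has conditional mean zero and conditional second moment at most $M^2$. This proves (7).

For (8), write $\alpha=\alpha_{k+1}$. Young's inequality gives

$$\|z^i-y^{k+1}\|^2\le(1+\alpha/2)\|z^i-y^k\|^2+\alpha(2+\alpha)\theta^2\|d^k\|^2.$$

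Multiply by $(1-\alpha)\pi_{k,i}$ and sum over $i\le k$. The result is at most $(1-\alpha/2)H_k+2\alpha\theta^2\|d^k\|^2$. The remaining term of $H_{k+1}$ equals $\alpha(\lambda-\alpha\theta)^2\|d^k\|^2$, and (8) follows.

For (9), put $\bar c=\sum_i\pi_{k,i}c(z^i)$ and $p_i=\pi_{k,i}c(z^i)/\bar c$. Then $1/\bar c\le1+\delta$, $p_i\le(1+\delta)^2\pi_{k,i}$, and

$$\sum_ip_iT(z^i)+\frac{n^k}{\bar c}=\frac{d^k-\bar\varepsilon^k}{\bar c}.$$

Use these choices in Definition 3.2, together with $\|z^i-z^{k+1}\|^2\le2\|z^i-y^k\|^2+2\lambda^2\|d^k\|^2$. ∎

### A.5 Proof of Theorem 4.4

We have $\mathbb E\|\bar\varepsilon^0\|^2\le M^2$ and $H_0=\theta^2\|m^0\|^2$. Summing (7) and (8) gives

$$\sum_{k<K}\alpha_{k+1}\mathbb E\|\bar\varepsilon^k\|^2\le M^2(1+Q_K),\qquad\sum_{k<K}\alpha_{k+1}\mathbb EH_k\le2\theta^2M^2+6\lambda^2\Sigma_K.$$

By (9),

$$\sum_{k<K}\alpha_{k+1}\mathbb E\,\mathcal R(z^{k+1})^2\le(1+\delta)^2(1+\lambda^2)\big(14\Sigma_K+4M^2+2M^2Q_K\big).$$

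Substitute (6) and use $\lambda/\gamma\ge1$. ∎

### A.6 Proof of Corollary 4.5

Here $S_K=\sqrt K$ and $Q_K=1$, which gives the bound on $\mathbb E\,\mathcal R(z^J)^2$. If $\|T(v)-T(z)\|\le\ell\|v-z\|^\nu$ for all $v\in C$, Jensen's inequality gives

$$\operatorname{dist}(0,(T+N_C)(z))\le\mathcal R(z)+\ell\,\mathcal R(z)^\nu.\tag{10}$$

This proves the first item.

For the second, (4) and (6) bound $\mathbb E\|z^J-u\|^2$ independently of $K$. By Markov's inequality there is $r$, independent of $K$, such that with probability at least $1-\eta$,

$$\|z^J-u\|\le r\quad\text{and}\quad\mathcal R(z^J)\le rK^{-1/4}.$$

Since $T$ is bounded and locally Hölder, (10) holds with a single $\ell$ for all $z\in C$ in this ball. The operator $F$ is bounded there. Multiplying (10) by $L_0+L_1\|F(z)\|$ proves the claim, because $N_C(z)$ is a cone. ∎

### A.7 Proof of Theorem 4.6

Apply the Robbins–Siegmund theorem to (5), (7) and (8), in this order. Almost surely, $V_k(u)$ converges,

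$$\sum_k\alpha_{k+1}\big(\|d^k\|^2+\|\bar\varepsilon^k\|^2\big)<\infty,\qquad\bar\varepsilon^k\to0,\qquad H_k\to0.$$

The function $V_k(u)-\|u\|^2/(2\theta)$ is affine in $u$. Convergence at finitely many Minty points spanning the affine hull of $S_{\rm M}$ therefore gives convergence at all Minty points simultaneously. Fix an outcome with these properties. By (4), the sequences $z^k$, $y^k$ and $d^k$ are bounded.

*The residual vanishes.* The vector $\tilde m^k=m^k-\bar\varepsilon^k$ is a moving average of the bounded vectors $c(z^i)T(z^i)$. It is bounded and has increments $O(\alpha_{k+1})$, as does $y^k$. Hence

$$\tilde d^k=\frac{y^k-P_C(y^k-\lambda\tilde m^k)}{\lambda}$$

has increments $O(\alpha_{k+1})$, and $\|\tilde d^k-d^k\|\le\|\bar\varepsilon^k\|$. Lemma A.1 applies to $\|\tilde d^k\|^2$. Thus $d^k\to0$, and (9) gives $\mathcal R(z^k)\to0$.

*Cluster points are generalized solutions.* Let $z^{k_j+1}\to\bar z$. Choose nearly optimal weights, points and normals in Definition 3.2 at $z^{k_j+1}$. Denote the resulting averages of $T$ by $t_j$ and the normals by $n_j$. Along a subsequence, $t_j\to t$ and $n_j\to-t$, so $-t\in N_C(\bar z)$.

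The chosen weights concentrate at $\bar z$. The function $v\mapsto\operatorname{dist}(T(v),\overline T(\bar z))$ is bounded and tends to zero as $v\to\bar z$ in $C$. Since $\overline T(\bar z)$ is compact and convex, it contains $t$. Hence $\bar z\in\overline S$.

*The whole sequence converges.* Suppose $\bar z\in S_{\rm M}$. The sequence $n^k=d^k-m^k$ is bounded and $y^{k_j}\to\bar z$, so (4) gives $V_{k_j}(\bar z)\to0$. Since $V_k(\bar z)$ converges, its limit is zero. By (4), $z^k\to\bar z$.

Finally, for affine $C$, Remark 3.3 shows that the SPEPG iterates satisfy $x^k-z^{k+1}=\gamma\Pi m^k=\gamma\Pi d^k\to0$. ∎

## Appendix B: Analysis of the projected corrector

We construct recurrent motions in continuous time and transfer them to the algorithm. The transfer is a compactness argument of the kind used in the ODE method (Kushner and Yin, 2003).

### B.1 Setup

Let $T:\mathbb R^n\to\mathbb R^n$ be bounded and Lipschitz. A *run* for $(C,T)$ is the recursion with corrector (P) and $g^{k+1}=T(z^{k+1})$, started at any state $(x^0,m^0)\in C\times\mathbb R^n$. We may assume $\sum\alpha_k=\infty$, since any finite schedule extends to one with this property.

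A *solution* is a locally Lipschitz curve $Y=(x,m)$ in $C\times\mathbb R^n$ satisfying, almost everywhere,

$$\dot x\in-\theta T(z)-N_C(x),\qquad\dot m=T(z)-m,\qquad z=P_C(x-\gamma m).\tag{11}$$

Let $Y$ and $Y'$ be solutions for $T$ and $T'$. Monotonicity of $N_C$ and Grönwall's inequality give

$$\|Y(t)-Y'(t)\|^2\le e^{ct}\big(\|Y(0)-Y'(0)\|^2+\sup\|T-T'\|^2\big),\tag{12}$$

where $c$ depends only on $\gamma$, $\theta$ and the Lipschitz constant of $T$. In particular, solutions are unique. Their existence follows from the limit argument below with $C_j=C$.

**Definition B.1.** A pair $(A,B)$ of compact subsets of $\mathbb R^{2n}$ is a *trap* for $(C,T)$ if every solution starting in $A$ has a time $\tau\ge1$ with $Y(\tau)\in\operatorname{int}A$ and $Y([0,\tau])\subset\operatorname{int}B$.

**Lemma B.2.** *Let $(A,B)$ be a trap for $(C,T)$.*

1. *It is a trap for $(C,T')$ whenever $T'$ is bounded, Lipschitz, and uniformly close enough to $T$.*
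2. *Let $C_1\subseteq C_2\subseteq\cdots\subseteq C$ be nonempty closed convex sets whose union is dense in $C$. Then $P_{C_j}\to P_C$ locally uniformly. For all large $j$, every run for $(C_j,T)$ that starts in $A$ and has $\sup_{k\ge1}\alpha_k\le1/j$ stays in $B$.*

*Proof.* The first item follows from (12) and compactness of $A\cap(C\times\mathbb R^n)$.

For the second, the projection inequality gives

$$\|P_{C_j}w-P_Cw\|^2\le\operatorname{dist}^2(w,C_j)-\operatorname{dist}^2(w,C)\to0.$$

Nonexpansiveness makes this convergence locally uniform.

By induction, it suffices to show that for large $j$ every such run returns to $A$ at a later step without leaving $B$. Suppose this fails for infinitely many $j$. Interpolate the offending runs linearly at the times $\alpha_1+\dots+\alpha_k$. Since $T$ and the momenta are uniformly bounded, these curves are uniformly Lipschitz. A subsequence converges locally uniformly to a curve $(x,m)$ starting in $A$.

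The momentum recursion passes to the limit as a Riemann sum. For $v\in C_j$,

$$\|x^{k+1}-v\|^2\le\|x^k-v\|^2-2\theta\alpha_{k+1}\langle T(z^{k+1}),x^k-v\rangle+O(\alpha_{k+1}^2).$$

Summing, passing to the limit and differentiating gives $\langle\dot x+\theta T(z),x-v\rangle\le0$ wherever $\dot x$ exists. This holds for all $v\in\bigcup_jC_j$, and hence for all $v\in C$. The limit therefore solves (11).

Let $\tau$ be its time from Definition B.1. Far enough along the subsequence, the runs stay in $B$ up to the last grid time before $\tau$, and lie in $A$ at that time. This is a contradiction. ∎

### B.2 Proof of Theorem 5.1

We first work on the half-plane $\{(h,s):h\ge0\}$. There $z=(h,s)$ is given by $h=(x_h-\gamma m_h)_+$ and $s=x_s-\gamma m_s$.

Set $a=\gamma e^{-4}/(2\lambda)$. Let $\varphi$ be the piecewise linear function with nodes

$$\varphi(-3\theta)=0,\qquad\varphi(-2\theta)=-a,\qquad\varphi(-\theta)=0,\qquad\varphi(0)=1,$$

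extended by constants on both sides. For $h_0>0$ and $\beta\ge0$, define

$$T_\beta(h,s)=\big(\beta+(1-\chi(h))\varphi(s),\ 1-2\chi(h)\big),\qquad\chi(h)=\min\{h_+/h_0,1\}.$$

The point $z$ will slide left along the boundary, lift off, travel right, and land again.

**Step 1: lift-off.** Take $\beta=0$, and start from the state $Y_*$ with $x=(0,\gamma)$ and $m=(1,1)$. While $h=0$, we have $s=-\theta t$. The coordinate $x_h$ stays at zero until time 1 and rises to $\theta a$ at time 3. Also $m_h\ge e^{-t}-a$. Therefore

$$x_h-\gamma m_h\le\lambda a-\gamma e^{-4}<0\qquad(0\le t\le4).$$

After time 3, and as long as $s\le-3\theta$, the coordinate $x_h$ equals $\theta a$ and the positive number $m_h$ decays exponentially. Lift-off thus occurs at some time $t_1>4$, after which $h=\theta a(1-e^{t_1-t})$.

Since $|\dot s|\le2\lambda$, we have $s<-3\theta$ on $[4,t_2]$, where $t_2=t_1+\theta/(2\lambda)$. The value $h(t_2)$ does not depend on $h_0$. Fix $h_0=h(t_2)/10\le\theta a/10$.

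By (12), there is a closed ball $A$ centered at $Y_*$ such that, for all small $\beta$, every solution starting in $A$ satisfies:

- $h=0$ on $[0,4]$, and $s<-3\theta$ on $[4,t_2]$;
- $h>h_0$, $m_h>\beta$ and $0.9\theta a\le x_h\le1.1\theta a$ at time $t_2$.

In Steps 2 and 3, asymptotic notation refers to $\beta\downarrow0$ and is uniform over these solutions. The momenta are uniformly bounded for all time.

**Step 2: flight.** While $h>h_0$, the field equals $(\beta,-1)$. With $r=t-t_2$,

$$h=x_h(t_2)-\theta\beta r-\gamma\beta-\gamma(m_h(t_2)-\beta)e^{-r}.$$

This expression is concave in $r$. It exceeds $h_0$ at $r=0$ and is at least $0.2\theta a-o(1)>h_0$ at $r=0.7a/\beta$. The flight therefore lasts at least until the latter time. At that time,

$$x_h\le0.4\theta a,\qquad m_h>0,\qquad x_s=0.7\theta a/\beta+O(1).$$

**Step 3: return.** Since $|\dot x_s|\le\theta$, we have $s\ge0.3\theta a/\beta-O(1)>0$ during the next $0.4a/\beta$ time units. The first component of the field is then at least $\beta$. Hence $x_h$ reaches zero, while $m_h$ stays positive.

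From then on, $h=0$ and the field equals $(1+\beta,1)$ until $s$ reaches zero. This takes a time of order $1/\beta$. At its end, $m=(1,1)+o(1)$ and $x=(0,\gamma m_s)$. The state is $Y_*+o(1)$, which lies in $\operatorname{int}A$.

Fix $\beta>0$ small enough for all of the above, and such that $(\bar x,T_\beta(\bar x))\in\operatorname{int}A$ for $\bar x=(0,\gamma)$. The excursions just described are uniformly bounded. Their points $z(t)$, together with $\bar x$, lie in a compact subset $Z$ of

$$\{h=0\}\cup\{h\ge h_0\}\cup\{s\le-3\theta\}\cup\{s\ge0\}$$

within the half-plane. Writing $T_\beta=(T_h,T_s)$, we have $hT_h\ge\beta h$ on $Z$.

**Step 4: the Minty inequality.** Choose $s_0$ so that $s-s_0\ge1$ on $Z$ and $x_s-s_0\ge1$ along the excursions. Replace the horizontal position coordinate by $\kappa(s-s_0)$, and multiply $T_s$ and $m_s$ by $\kappa>0$. This preserves (11), because the constraint involves only $h$. In the new coordinates,

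$$\langle T(z),z\rangle=hT_h+\kappa^2(s-s_0)T_s.$$

On $Z\cap\{h\le h_0/4\}$ this is positive, since $T_s\ge1/2$. On the rest of $Z$, the first term is at least $\beta h_0/4$. The expression is therefore positive on all of $Z$ for small $\kappa$.

In higher dimensions, append coordinates $v$, and let their field be the projection of $v$ onto the unit ball. Near zero, each appended coordinate obeys a linear system with trace $-(\lambda+1)$ and determinant $\theta$, so it is exponentially stable. Multiply $A$ by a small sublevel set of a strict quadratic Lyapunov function, enlarge $Z$ accordingly, and pad $\bar x$ with zeros. The new coordinates contribute nonnegatively to $\langle T(z),z\rangle$.

Choose a Lipschitz cutoff $\psi$ with values in $[0,1]$, equal to one near $Z$ and compactly supported in $\{\langle T(z),z\rangle>0\}$. The field

$$\widetilde T(z)=\psi(z)T(z)+(1-\psi(z))\frac{z}{1+\|z\|}$$

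is bounded and Lipschitz, vanishes at zero, and satisfies $\langle\widetilde T(z),z\rangle>0$ for $z\ne0$. It has the same excursions as $T$.

Let $B$ be a small compact neighborhood of these excursions. Then $(A,B)$ is a trap for $\widetilde T$ on the half-space $C_\infty=\{h\ge0\}$. On $B$, both $x$ and $P_{C_\infty}(x-\gamma m)$ stay away from zero.

**Step 5: an arbitrary set.** Work in the affine hull of $C$. The resulting operator extends to the ambient space by composition with the projection onto that hull.

Since $C$ is not affine, it has a boundary. Let $u$ be a boundary point nearest to some interior point. Then $C$ contains a ball that touches the boundary at $u$. Choose orthonormal coordinates in which $u=0$ and the inward normal of this ball is the $h$ direction. The sets $C_j=jC$ increase, and their union is dense in $C_\infty$.

For large $j$, the point $\bar x_j=P_{C_j}\bar x$ satisfies $(\bar x_j,\widetilde T(\bar x_j))\in A$. By Lemma B.2, every run for $(jC,\widetilde T)$ from this state with steps at most $1/j$ keeps $x^k$ and $z^k$ uniformly away from zero.

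Take $j$ so large that also $\sup\|\widetilde T\|/j\le1/(2L_1)$, and set

$$F(x)=\mathcal K^{-1}\big(\widetilde T(jx)/j\big),\qquad x^0=\bar x_j/j.$$

This operator is bounded and Lipschitz, and it satisfies the strict Minty inequality at $u=0$. Its SPEPG iterates on $C$ are the preceding runs divided by $j$. ∎

### B.3 Proof of Theorem 5.3

We use the following theorem of Azagra and Mudarra (2017). Let $E\subseteq\mathbb R^n$, $f:E\to\mathbb R$ and $F:E\to\mathbb R^n$. Suppose that, for some $L>0$,

$$f(a)-f(b)-\langle F(b),a-b\rangle\ge\frac1{2L}\|F(a)-F(b)\|^2\qquad(a,b\in E).\tag{13}$$

Then $f$ extends to a convex function on $\mathbb R^n$ whose gradient is Lipschitz and equals $F$ on $E$.

The idea is to hold $z$ on a flat face. Strong convexity along that face leaves the normal component of the gradient free, and this component will drive $x$ around a circle elsewhere on the boundary.

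**Step 1: the set and the field.** Identify $\mathbb R^5$ with $\mathbb R\times\mathbb C\times\mathbb C$, with coordinates $(h,p,q)$ and the real inner product. Let

$$C=\big\{h\ge|p-q|+2|p|,\ \ h\ge\tfrac32+\tfrac14|p|\big\},\qquad\Phi=\big\{(\tfrac32,0,q):|q|\le\tfrac54\big\}\subset C.$$

The second constraint and the variational characterization of projections give

$$P_C(w)=(\tfrac32,0,w_q)\quad\text{if}\quad|w_q|\le\tfrac54\ \text{ and }\ 4|w_p|\le\tfrac32-w_h.\tag{14}$$

For $|q|\le5/4$, put $\hat q=q/\max\{|q|,1/2\}$ and define

$$v(q)=(1-|q|+i)q,\qquad\Gamma(q)=\big(2-2|q|(1-|q|),\ -2v(q)-4\hat q,\ 0\big).$$

Extend $\Gamma$ to $\mathbb C$ by first projecting $q$ onto this disk. Set

$$\Omega=12+3\theta/\gamma,\qquad T_0(z)=(\Omega/\theta)\,\Gamma(z_q).$$

We may assume $\sup\|T_0\|\le1/(2L_1)$. Indeed, if $(C,f)$ is a counterexample for the parameter $rL_1$, then $(rC,\,r^2f(\cdot/r))$ is one for $L_1$, with all iterates multiplied by $r$.

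**Step 2: an attracting circle.** Let $R(q)=(2|q|,q,q)$ and $O=\{R(q):|q|=1\}$. Suppose that $\dot q=\Omega v(q)$ and $\big||q(0)|-1\big|\le1/10$. Then $\frac d{dt}|q|=\Omega|q|(1-|q|)$, so $\big||q|-1\big|$ decays at least as fast as $e^{-t}$. The curve $X=R(q)$ lies in $C$ and satisfies

$$\dot X=-\Omega\Gamma(q)-\Omega\,\mathsf n(q),\qquad\mathsf n(q)=\big(-2,\ v(q)+4\hat q,\ -v(q)\big).$$

For $x\in C$, put $\Delta(x)=x_h-2|x_p|$. Then $\Delta(x)\ge|x_p-x_q|$, and hence $\|x-R(x_q)\|\le4\Delta(x)$. Since $\langle\mathsf n(q),X\rangle=0$ and $|v(q)|\le3/2$,

$$\langle\mathsf n(q),x-X\rangle\le-2\Delta(x)+\tfrac32|x_p-x_q|\le-\tfrac12\Delta(x).\tag{15}$$

Consider (11) for $T_0$, with $z_q$ replaced by $x_q-\gamma m_q$. Step 3 will justify this replacement. Start with $\operatorname{dist}(x,O)\le\rho$ and $|m_q|\le\rho^2$, where $\rho$ is small. Since $\dot m_q=-m_q$, inequality (15) and the Lipschitz continuity of $\Gamma$ give, for every curve $X$ as above,

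$$\frac d{dt}\|x-X\|^2\le c\big(\|x-X\|^2+\rho^4\big)-\Omega\Delta(x).\tag{16}$$

First take $X$ in $O$, starting at a point nearest to $x(0)$. By (16), $x-X=O(\rho)$ on bounded time intervals and $\int_0^1\Delta(x)\,dt=O(\rho^2)$. At some time $t_0\le1$, we therefore have $\|x-R(x_q)\|=O(\rho^2)$.

Now apply (16) from time $t_0$, with the curve starting at $R(x_q(t_0))$. For any fixed $\tau\ge1$, this gives

$$\operatorname{dist}(x(\tau),O)\le c_1e^{-\tau}\rho+c_2(\tau)\rho^2,$$

where $c_1$ does not depend on $\tau$. Fix $\tau$ with $c_1e^{-\tau}\le1/2$. The right side is then less than $\rho$ for all small $\rho$.

**Step 3: the momentum holds $z$ on $\Phi$.** Along $O$, the field is $T_0=(\Omega/\theta)(2,-(4+2i)q,0)$, and $\dot q=i\Omega q$. The corresponding periodic momentum is $(2\Omega/\theta,\,bq,\,0)$, where

$$b=-\frac{\Omega(4+2i)}{\theta(1+i\Omega)},\qquad|b|<\frac{4.5}{\theta}.$$

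Let $A$ be the compact set of states satisfying

$$\operatorname{dist}(x,O)\le\rho,\qquad|m_q|\le\rho^2,\qquad|m_p-bx_q|\le\frac1\theta,\qquad\frac{2\Omega-1}{\theta}\le m_h\le\frac1{L_1}.$$

By Step 2, on $[0,\tau]$ each of the quantities $m_p-bx_q$ and $m_h-2\Omega/\theta$ equals $e^{-t}$ times its initial value, up to an error $O(\rho)$. For small $\rho$, all the inequalities defining $A$ are therefore strict at time $\tau$.

On $[0,\tau]$, the vector $w=x-\gamma m$ satisfies

$$|w_q|=1+O(\rho),\qquad4|w_p|\le4+\frac{22\gamma}{\theta}+O(\rho),\qquad\frac32-w_h\ge\frac{11}2+\frac{23\gamma}{\theta}-O(\rho).$$

Thus the conditions of (14) hold with a uniform margin, which justifies the replacement in Step 2. We obtain a trap $(A,B)$ for $(C,T_0)$ such that $z\in\Phi$, $|z_q|\ge1/2$ and $|x_q|\ge1/2$ throughout $B$.

**Step 4: a strongly convex objective.** For $z\in\Phi$ and $\beta>0$, prescribe

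$$f(z)=\tfrac\beta2|z_q|^2,\qquad F(z)=\mathcal K^{-1}(T_0(z))+\beta(0,0,z_q).$$

Extend $\mathcal K\circ F$ from $\Phi$ by composition with $P_\Phi$. This extension tends uniformly to $T_0$ as $\beta\to0$. By Lemma B.2, we can fix $\beta>0$ for which it retains the trap. Since $z\in\Phi$ throughout $B$, every bounded Lipschitz field with the same values on $\Phi$ has this trap too.

The third component of $T_0$ vanishes. Hence

$$f(z)-f(z')-\langle F(z'),z-z'\rangle=\tfrac\beta2\|z-z'\|^2\qquad(z,z'\in\Phi).$$

Next take $x^0=(2,1,1)$, and choose $f(x^0)$ so large that

$$f(x^0)\ge1+f(z)+\langle F(z),x^0-z\rangle\qquad(z\in\Phi).$$

Let $m^0=(\ell,b,0)$ with $\ell\ge2\Omega/\theta$ and $\|m^0\|<1/L_1$, and prescribe $F(x^0)=\mathcal K^{-1}(m^0)$. Then $(x^0,m^0)\in A$. For $z\in\Phi$,

$$\langle m^0,x^0-z\rangle=\ell/2+\operatorname{Re}b>7/\theta.$$

As $\ell$ increases and $\|m^0\|$ approaches $1/L_1$, the product $\langle F(x^0),x^0-z\rangle$ tends to infinity uniformly on $\Phi$. Choose $\ell$ so that

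$$f(z)\ge1+f(x^0)+\langle F(x^0),z-x^0\rangle\qquad(z\in\Phi).$$

On the compact set $E=\Phi\cup\{x^0\}$, the map $F$ is Lipschitz. The left side of (13) is at least $\mu$ times the squared distance between the two points, for some $\mu>0$. The data $f-\frac\mu2\|\cdot\|^2$ and $F-\mu\,\mathrm{Id}$ therefore satisfy (13) for a large $L$. Extend them and add back the quadratic. This gives a strongly convex $f$ on $\mathbb R^5$ with Lipschitz gradient, and $\nabla f=F$ on $E$.

At $u=(3/2,0,0)$, the gradient is a positive multiple of $(1,0,0)$. Since $h\ge3/2$ on $C$, the point $u$ minimizes $f$ over $C$.

**Step 5: a polytope.** Let $C_j$ be the convex hull of $u$, $x^0$ and the first $j$ points of a dense sequence in $C$. The minimizer of $f$ over $C_j$ is still $u$.

The pair $(A,B)$ is a trap for $(C,\mathcal K\circ\nabla f)$, and SPEPG starts at $(x^0,\mathcal K(\nabla f(x^0)))=(x^0,m^0)\in A$. By Lemma B.2, for large $j$ and steps at most $1/j$, its iterates on $C_j$ remain in $B$. Since $P_{C_j}\to P_C$ locally uniformly, we may take $j$ so large that $|x_q^k|\ge1/2$ and $|z_q^k|\ge1/4$ for every $k$. As $u_q=0$, SPEPG misses $u$. ∎
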